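# Wittmann's nonlinear Cesàro means for positively homogeneous total asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a positively homogeneous mapping $T$, the sums $S_0x=x$, $S_{n+1}x=x+T(S_nx)$ define nonlinear Cesàro means $S_nx/(n+1)$. Wittmann proved that they converge strongly when $T$ is nonexpansive on a Hilbert space. We ask whether this remains true for total asymptotically nonexpansive $T$, and find that the answer depends on the shape of the fixed point cone. If the fixed points form a linear subspace, the means converge strongly in every uniformly convex and uniformly smooth Banach space, with no rate condition and no asymptotic regularity. Conversely, in a Hilbert space, every closed convex cone that lies in a closed hyperplane and is not a subspace is the fixed point set of such a mapping with divergent means. For the corresponding Halpern iteration with an arbitrary starting point, the cones in a Hilbert space that force convergence to the nearest fixed point are exactly the subspaces and the half-spaces.

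**MSC:** Primary 47H09; 47H25; secondary 47J26

**Keywords:** Cesàro means; Halpern iteration; Total asymptotically nonexpansive mapping; Positively homogeneous mapping; Nonlinear ergodic theorem

## 1 Introduction

All spaces in this paper are real. The letter $H$ denotes a Hilbert space, and $X$ denotes a uniformly convex and uniformly smooth Banach space, such as $H$ or $L^p$ with $1<p<\infty$. We write $F(T)$ for the fixed point set of a mapping $T$. Following [1], $T$ is *total asymptotically nonexpansive* if

$$\|T^nz-T^nw\|\le \|z-w\|+\lambda_n\xi(\|z-w\|)+\mu_n\qquad(n\ge1)\tag{1}$$

for all $z,w$, where $0\le\lambda_n,\mu_n\to0$ and $\xi$ is strictly increasing with $\xi(0)=0$. It is *positively homogeneous* if $T(tz)=tTz$ for all $t\ge0$.

The mean ergodic theorem has two classical nonlinear forms. The first concerns averages of an orbit. Baillon [2] proved their weak convergence for nonexpansive mappings with a fixed point in a Hilbert space, and Hirano and Takahashi [9] extended this to asymptotically nonexpansive mappings. Convergence is strong under oddness assumptions [15]. It can fail to be strong for a positively homogeneous nonexpansive mapping whose only fixed point is $0$; see [3].

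The second form uses Halpern's iteration [7],

$$y_{n+1}=\alpha_nx+(1-\alpha_n)Ty_n\qquad(n\ge0).\tag{2}$$

If $T$ is positively homogeneous, $y_0=x$ and $\alpha_n=1/(n+2)$, then

$$y_n=\frac{S_nx}{n+1},\qquad S_0x=x,\quad S_{n+1}x=x+T(S_nx).\tag{3}$$

We call these the *Wittmann means* of $x$; see [16, 17]. For linear $T$ they are the usual Cesàro means. Their strong convergence is known for nonexpansive mappings in Hilbert spaces [17] and in uniformly smooth spaces [12], and for power bounded linear operators on reflexive spaces [11]. For nonlinear asymptotically nonexpansive mappings, the Halpern-type theorems known to us replace $T$ in (2) by $T^n$ or by an average of its powers. They also tie $\alpha_n$ to the Lipschitz constants of those powers; see [4, 13].

Harisa et al. [8] recall both the Hirano–Takahashi theorem and the identity (3). To obtain strong convergence for total asymptotically nonexpansive mappings, however, they turn to shrinking projections and the powers $T^n$. They assume that $\{\lambda_n\}$ and $\{\mu_n\}$ are summable and that

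$$\lim_{n\to\infty}\sup_{z\in B}\|T^{n+1}z-T^nz\|=0\quad\text{for every bounded set }B.\tag{4}$$

This raises a question: *do the means (3) already converge for positively homogeneous total asymptotically nonexpansive mappings?* They need one evaluation of $T$ per step and no projection.

We answer this question for a single mapping, without the equilibrium constraints of [8].

* If $F(T)$ is a subspace of $X$, the means converge strongly, as does (2) under the standard conditions on $\{\alpha_n\}$. Neither (4) nor any rate for $\lambda_n,\mu_n$ is needed (Theorem 3.1).
* If a closed convex cone in $H$ lies in a closed hyperplane and is not a subspace, it is the fixed point set of a mapping in our class whose means diverge. All powers $T^m$ with $m\ge2$ can be taken nonexpansive (Theorem 3.2).
* In $H$, the cones that force (2) to converge to the nearest fixed point, for all anchors and starting points, are exactly the subspaces and the half-spaces. Assuming (4) adds no further cones (Theorem 3.3).

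The second phenomenon occurs already in the plane. The mapping $T(s,t)=(t^+-2t^-,s^+)$ satisfies $T^2(s,t)=(s^+,t^+)$, but the means of $(2,-1)$ oscillate between $(\frac12,0)$ and $(0,\frac12)$.

The main difficulty in Theorem 3.1 is that $T$ itself may expand distances, so the usual one-step estimate for (2) is unavailable. We estimate the supremum of the norm along the tail of an orbit instead. This function is neither convex nor smooth, but positive homogeneity gives a first-order inequality for it.

Section 2 contains the lemmas. Section 3 proves the three theorems and gives examples on the role of the hypotheses. Section 4 draws consequences of Theorem 3.1.

## 2 Preliminaries

Let $J:X\to X^*$ be the normalized duality mapping. It is odd, positively homogeneous, bijective and uniformly continuous on bounded sets, and $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $X^*$; see [5]. Moreover,

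$$\|z\|^2+2\langle w,Jz\rangle\le\|z+w\|^2\le\|z\|^2+2\langle w,J(z+w)\rangle.\tag{5}$$

Uniform convexity gives the implication

$$\limsup_n\|w_n\|\le\|q\|,\quad \liminf_n\langle w_n,Jq\rangle\ge\|q\|^2\quad\Longrightarrow\quad w_n\to q.\tag{6}$$

A *Banach limit* $\operatorname{LIM}$ is a positive, shift-invariant linear functional on $\ell^\infty$ with $\operatorname{LIM}1=1$.

Let $\mathcal A(X)$ be the class of positively homogeneous total asymptotically nonexpansive mappings $T:X\to X$.

**Lemma 2.1.** *Let $T\in\mathcal A(X)$ and $k_m=\max\{1,\sup_{j\ge m}\operatorname{Lip}(T^j)\}$. Then $k_0<\infty$, $k_m\downarrow1$, and $F(T)$ is a closed convex cone.*

*Proof.* Rescaling $z,w$ in (1) so that $\|z-w\|=1$ gives $\operatorname{Lip}(T^n)\le1+\lambda_n\xi(1)+\mu_n$. Hence $F(T)$ is a closed cone. For convexity we argue as in [6]. If $w$ is the midpoint of $q_1,q_2\in F(T)$, then $\|T^mw-q_i\|\le k_m\|q_1-q_2\|/2$ for $i=1,2$. Uniform convexity gives $T^mw\to w$, so $Tw=w$. ∎

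For $T\in\mathcal A(X)$, put

$$W=\Bigl\{f\in X^*:\ \liminf_{m}\langle T^mz,f\rangle\ge\langle z,f\rangle\ \text{ for all }z\in X\Bigr\}.$$

This is a convex cone, and it is closed because $\|T^mz\|\le k_0\|z\|$.

**Lemma 2.2.** *Let $T\in\mathcal A(X)$.*

(i) *Let $\{y_n\}$ be bounded with $y_{n+1}-Ty_n\to0$, and let $\operatorname{LIM}$ be a Banach limit. Then the functional $f(z)=\operatorname{LIM}\langle z,Jy_n\rangle$ belongs to $W$.*

(ii) $W=J(F(T))$.

(iii) *If $q$ and $-q$ lie in $F(T)$, then $\langle Tz,Jq\rangle=\langle z,Jq\rangle$ for all $z\in X$.*

*Proof.* (i) Since $T$ is Lipschitz, $y_{n+m}-T^my_n\to0$ for each $m$. For $z\in X$ and $t>0$, it follows that

$$\operatorname{LIM}\|y_n-tT^mz\|^2=\operatorname{LIM}\|T^my_n-T^m(tz)\|^2\le k_m^2\operatorname{LIM}\|y_n-tz\|^2.$$

Put $A=\operatorname{LIM}\|y_n\|^2$ and $g_t=\operatorname{LIM}\langle z,J(y_n-tz)\rangle$. By (5),

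$$A-2t\langle T^mz,f\rangle\le k_m^2(A-2tg_t).$$

Thus $\liminf_m\langle T^mz,f\rangle\ge g_t$. Finally, $g_t\to\langle z,f\rangle$ as $t\downarrow0$, by the uniform continuity of $J$.

(ii) Applying (i) to constant sequences gives $J(F(T))\subset W$. If $Jq\in W$, then (6) applies to $w_m=T^mq$. Hence $T^mq\to q$, and $Tq=q$.

(iii) Both $Jq$ and $-Jq$ lie in $W$, so $\langle T^mz,Jq\rangle\to\langle z,Jq\rangle$ for every $z$. Compare this limit for $z$ and for $Tz$. ∎

For positively homogeneous nonexpansive mappings, the convexity of $J(F(T))$ is due to Takahashi and Yao [14]. The mapping $Q$ below is a sunny generalized nonexpansive retraction in the sense of [10].

**Lemma 2.3.** *Let $T\in\mathcal A(X)$. For each $x\in X$ there is a unique $Qx\in F(T)$ such that*

$$\langle x,JQx\rangle=\|Qx\|^2,\qquad \langle x-Qx,f\rangle\le0\quad(f\in W).\tag{7}$$

*In a Hilbert space, $Q$ is the metric projection $P_{F(T)}$. If $F(T)$ is a subspace, $Q$ is a linear projection of norm at most one.*

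*Proof.* The function $f\mapsto\frac12\|f\|^2-\langle x,f\rangle$ is continuous, strictly convex and coercive, so it has a unique minimizer on $W$. The relations (7) are the optimality conditions for $JQx$ to be that minimizer. In a Hilbert space they characterize the projection onto a cone.

If $F(T)$ is a subspace, then $W=-W$, and (7) says that $W$ annihilates $x-Qx$. Uniqueness gives linearity, and the first relation in (7) gives $\|Qx\|\le\|x\|$. ∎

We call a sequence $\{\alpha_n\}\subset[0,1]$ *admissible* if it satisfies the usual conditions [17, 18]:

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) either $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $|\alpha_{n+1}-\alpha_n|=o(\alpha_{n+1})$.

The next lemma is a form of the Banach limit argument in [12].

**Lemma 2.4.** *Let $\{\beta_n\}$ be admissible. Let $\{a_n\},\{b_n\}$ be bounded real sequences with $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$ for $n\ge N$. Then $\limsup_n a_n\le\operatorname{LIM}b_n$ for some Banach limit.*

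*Proof.* Put $\pi_{n,j}=\prod_{i=j}^{n-1}(1-\beta_i)$ and $w_{n,j}=\beta_j\pi_{n,j+1}$ for $N\le j<n$, with empty products equal to $1$. Then

$$a_n\le\pi_{n,N}a_N+\sum_jw_{n,j}b_j,\qquad \sum_jw_{n,j}=1-\pi_{n,N},$$

and $\pi_{n,j}\to0$ for each fixed $j$. For $j\le n-2$,

$$|w_{n,j+1}-w_{n,j}|\le\pi_{n,j+2}|\beta_{j+1}-\beta_j|+\beta_jw_{n,j+1}.$$

The sum of the right side over $j$ tends to $0$. This follows from Toeplitz's lemma and, in the first case of (C2), dominated convergence. The endpoint weights $w_{n,N}$ and $w_{n,n-1}$ also tend to $0$.

Choose a free ultrafilter $\mathcal U$ along which $a_n$ tends to its upper limit. Then $c\mapsto\lim_{\mathcal U}\sum_jw_{n,j}c_j$ is a Banach limit with the required property. ∎

For a closed convex cone $K\subset H$, let $K^\circ=\{z:\langle z,v\rangle\le0\text{ for all }v\in K\}$. We shall use the following standard fact.

**Lemma 2.5.** *If a closed convex cone $K\subset H$ is not a subspace, then $K\cap(-K^\circ)$ contains a unit vector.*

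*Proof.* The cone $K^\circ$ is not a subspace either, so there is $c\in K^\circ$ with $-c\notin K^\circ$. Moreau's decomposition gives $-c=u+w$ with $0\ne u\in K$ and $w\in K^\circ$. Then $-u=c+w\in K^\circ$. ∎

We also use the elementary fact that a positively homogeneous mapping is Lipschitz if it is Lipschitz on the unit sphere.

## 3 Main results

We begin with the convergence theorem.

**Theorem 3.1.** *Let $X$ be uniformly convex and uniformly smooth, and let $T:X\to X$ be positively homogeneous and total asymptotically nonexpansive. Let $x,y_0\in X$, and let $\{y_n\}$ be generated by (2), where $\{\alpha_n\}$ satisfies (C1) and (C2). Then*

$$\limsup_{n\to\infty}\|y_n\|\le\|Qx\|.\tag{8}$$

*If $-Qx\in F(T)$, then $y_n\to Qx$ strongly. In particular, this holds for every $x$ when $F(T)$ is a linear subspace.*

*Proof.* Put $p=Qx$. For $m\ge0$, define

$$\psi_m(z)=k_m^{-1}\sup_{j\ge m}\|T^jz\|.$$

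This is a variant of the familiar renorming for power bounded operators. The function $\psi_m$ is positively homogeneous and $1$-Lipschitz, and

$$\psi_m(Tz)\le\psi_m(z),\qquad k_m^{-1}\|T^mz\|\le\psi_m(z)\le\|z\|.\tag{9}$$

The argument has four steps.

*Step 1. The sequence $\{y_n\}$ is bounded, and $y_{n+m}-T^my_n\to0$ for each $m$.*

We have $\psi_0(y_{n+1})\le(1-\alpha_n)\psi_0(y_n)+\alpha_n\|x\|$. Hence $\|y_n\|\le k_0\max\{\|y_0\|,\|x\|\}$. It follows that $y_{n+1}-Ty_n\to0$, and the second assertion follows because $T$ is Lipschitz.

*Step 2. A recursive inequality for $\psi_m(y_n)^2$.*

Fix $m$ and $t>0$, and write $\psi=\psi_m$ and $z_n=Ty_n$. We have the identity

$$y_{n+1}=\Bigl(1-\alpha_n-\frac{\alpha_n}{t}\Bigr)z_n+\frac{\alpha_n}{t}\,(z_n+tx).$$

For large $n$, both coefficients are nonnegative. Apply homogeneity to the first summand, and treat the second as a perturbation using the Lipschitz property. This gives

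$$\psi(y_{n+1})\le\Bigl(1-\alpha_n-\frac{\alpha_n}{t}\Bigr)\psi(z_n)+\frac{\alpha_n}{t}\|z_n+tx\|.$$

The coefficients sum to $1-\alpha_n$, so the Cauchy–Schwarz inequality yields

$$\psi(y_{n+1})^2\le(1-\alpha_n)^2\psi(z_n)^2+\frac{\alpha_n(1-\alpha_n)}{t}\bigl(\|z_n+tx\|^2-\psi(z_n)^2\bigr).$$

Put $\beta_n=\alpha_n(2-\alpha_n)$. This sequence is admissible, since $\alpha_n\le\beta_n\le2\alpha_n$ and $|\beta_{n+1}-\beta_n|\le2|\alpha_{n+1}-\alpha_n|$. By (9), for large $n$,

$$\psi(y_{n+1})^2\le(1-\beta_n)\psi(y_n)^2+\beta_nb_n,\tag{10}$$

where

$$b_n=\frac{1-\alpha_n}{(2-\alpha_n)t}\bigl(\|z_n+tx\|^2-\psi(z_n)^2\bigr).$$

*Step 3. Inequality (8) holds.*

Let $M=\limsup_n\|y_n\|$. Let $\operatorname{LIM}$ be any Banach limit, and let $f\in W$ be the functional of Lemma 2.2(i). Since $\|f\|\le M$, (7) gives

$$\langle x,f\rangle\le\langle p,f\rangle\le\|p\|M.$$

Because $z_n-y_{n+1}\to0$ and $\alpha_n\to0$,

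$$2t\operatorname{LIM}b_n=\operatorname{LIM}\|y_n+tx\|^2-\operatorname{LIM}\psi(y_n)^2.$$

By (9) and Step 1,

$$\operatorname{LIM}\psi(y_n)^2\ge k_m^{-2}\operatorname{LIM}\|y_n\|^2.$$

By (5),

$$\operatorname{LIM}\|y_n+tx\|^2\le\operatorname{LIM}\|y_n\|^2+2t\langle x,f\rangle+2t\,\omega(t),$$

where $\omega(t)=\|x\|\sup_n\|J(y_n+tx)-Jy_n\|$. This quantity does not depend on $m$ or on the Banach limit, and it tends to $0$ as $t\downarrow0$. Consequently, every Banach limit satisfies

$$\operatorname{LIM}b_n\le\|p\|M+\omega(t)+\frac{(1-k_m^{-2})M^2}{2t}.$$

Again by (9) and Step 1, $\limsup_n\psi(y_n)^2\ge k_m^{-2}M^2$. Applying Lemma 2.4 to (10), we obtain

$$k_m^{-2}M^2\le\|p\|M+\omega(t)+\frac{(1-k_m^{-2})M^2}{2t}.$$

Let first $m\to\infty$ and then $t\downarrow0$. This gives $M^2\le\|p\|M$, which proves (8).

*Step 4. If $-p\in F(T)$, then $y_n\to p$.*

By Lemma 2.2(iii) and (7),

$$\langle y_{n+1},Jp\rangle-\|p\|^2=(1-\alpha_n)\bigl(\langle y_n,Jp\rangle-\|p\|^2\bigr).$$

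Hence $\langle y_n,Jp\rangle\to\|p\|^2$ by (C1). Now (8) and (6) give $y_n\to p$. ∎

The next theorem shows that the subspace hypothesis is necessary, at the level of fixed point sets, for every cone contained in a closed hyperplane.

**Theorem 3.2.** *Let $K\subset H$ be a closed convex cone that lies in a closed hyperplane and is not a subspace. Then there are $T\in\mathcal A(H)$ and $x\in H$ with the following properties:*

(i) *$F(T)=K$, and $T^m$ is nonexpansive for all $m\ge2$;*

(ii) *the even and odd subsequences of $S_nx/(n+1)$ converge strongly to two different points, neither of which is fixed by $T$.*

*Proof.* Choose a unit vector $h\perp K$ and, by Lemma 2.5, a unit vector $u\in K\cap(-K^\circ)$. Put

$$D=\{v+sh:\ v\in K,\ |s|\le\langle v,u\rangle\},\qquad \sigma z=z-2\langle z,h\rangle h.$$

Then $D$ is a closed convex cone with $\sigma D=D$ and $D\cap h^\perp=K$. The projection $P=P_D$ commutes with $\sigma$. Define $T0=0$ and, for $z\neq0$,

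$$\theta(z)=2\min\Bigl\{1,\frac{\sqrt2\,\langle z,h\rangle^+}{\|z\|}\Bigr\},\qquad \Psi z=Pz+\theta(z)(z-Pz),\qquad Tz=\sigma\Psi z.$$

The mapping $T$ is positively homogeneous and Lipschitz. Also, $P\Psi=P$, and $T=\sigma$ on $D$.

*Step 1. $T^2=P$.*

If $\langle z,h\rangle\le0$, then $Tz=\sigma Pz\in D$, so $T^2z=Pz$.

Suppose that $\langle z,h\rangle>0$. Each of the mappings $A=P$ and $A=I-P$ is monotone and commutes with $\sigma$. Therefore

$$0\le\langle Az-A\sigma z,z-\sigma z\rangle=4\langle Az,h\rangle\langle z,h\rangle.$$

It follows that $\langle\Psi z,h\rangle\ge0$, that is, $\langle Tz,h\rangle\le0$. Hence $T^2z=\sigma P\sigma\Psi z=P\Psi z=Pz$.

Thus $T^m=\sigma^mP$ for $m\ge2$, and $F(T)=D\cap h^\perp=K$. This proves (i) and shows that $T\in\mathcal A(H)$.

*Step 2. The means diverge.*

In the plane $E=\operatorname{span}\{u,h\}$, use coordinates with respect to the orthonormal basis $(u+h)/\sqrt2$, $(u-h)/\sqrt2$. The reflection $\sigma$ exchanges the two coordinates. Both $P_E(D)$ and $D\cap E$ equal the positive quadrant, so $P(s,t)=(s^+,t^+)$ on $E$. Consequently,

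$$T(s,t)=(2t,s)\quad(s\ge0\ge t),\qquad T(0,t)=(t,0)\quad(t\ge0).$$

For $x=(2,-1)$, induction gives

$$S_{2j}x=(j+2,-1),\qquad S_{2j+1}x=(0,j+1).$$

The two limits are $(\frac12,0)$ and $(0,\frac12)$. Neither is orthogonal to $h$, so neither is fixed. ∎

We next allow arbitrary cones and arbitrary starting points. Call $x$ *regular for $K$* if (2) converges strongly to $P_Kx$ for every $T\in\mathcal A(H)$ with $F(T)=K$, every $y_0\in H$ and every admissible $\{\alpha_n\}$.

**Theorem 3.3.** *Let $K\subset H$ be a closed convex cone, and put $L=K\cap(-K)$.*

(i) *Every $x\in H$ is regular for $K$ if and only if $K$ is a subspace or a half-space.*

(ii) *Suppose that $K$ is neither, and let $x\in L+K^\circ-K^\circ$; this includes every $x$ when $\dim H<\infty$. Then $x$ is regular if and only if $-P_Kx\in K$.*

*In (ii), failure of regularity is always witnessed by $\alpha_n=1/(n+2)$ and a mapping for which $T^2=T^3=\cdots$ is nonexpansive. Such a mapping satisfies (4), and satisfies (1) with $\lambda_n=\mu_n=0$ for $n\ge2$.*

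*Proof.* Theorem 3.1 covers subspaces and the "if" part of (ii).

*Step 1. Half-spaces.*

Let $K=\{z:\langle z,e\rangle\ge0\}$ with $\|e\|=1$. Lemma 2.2(iii), applied to all $q\in e^\perp$, gives $Tz=z+\gamma(z)e$. The function $\gamma$ is continuous and vanishes exactly on $K$, so it has constant sign on the complement of $K$. If $\gamma(-e)<0$, homogeneity would make the orbit of $-e$ unbounded. Hence $\gamma\ge0$ everywhere.

If $\langle x,e\rangle\le0$, then $P_Kx\in L$ and Theorem 3.1 applies. Otherwise, we use

$$\langle y_{n+1},e\rangle\ge\alpha_n\langle x,e\rangle+(1-\alpha_n)\langle y_n,e\rangle.$$

By (C1), $y_n\in K$ for large $n$. From then on, $y_{n+1}-x=(1-\alpha_n)(y_n-x)$, so $y_n\to x=P_Kx$.

*Step 2. The construction for (ii).*

Suppose that $K$ is neither a subspace nor a half-space. Then $K^\circ\subset L^\perp$ is not contained in a line. Let

$$x=\ell+a-b,\qquad \ell\in L,\quad a,b\in K^\circ,\qquad -P_Kx\notin K.$$

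Then $a\ne b$. If $a$ and $b$ lie on one line through $0$, add to both an element of $K^\circ$ outside that line. We may therefore assume that they are linearly independent. Put $a'=2a+b$ and $b'=a+2b$, so that $x=\ell+a'-b'$.

We work in the Hilbert space $L^\perp$ for the rest of this step. Define

$$K'=K\cap L^\perp,\qquad E=\operatorname{span}\{a,b\},\qquad G=\{z:\langle z,a\rangle\le0,\ \langle z,b\rangle\le0\}.$$

Since $K'\subset G$, the mapping $R=P_{K'}P_G$ is a nonexpansive retraction onto $K'$. On $\operatorname{cone}\{a,b\}+E^\perp$ we have $P_G=P_{E^\perp}$.

The point $a'$ is interior to this last cone. It belongs to neither of the closed cones $G$ and $\mathbb R_+b'+E^\perp$. For small $\delta>0$, the function

$$\tau(z)=\Bigl(1-\delta^{-1}\Bigl\|\frac{z}{\|z\|}-\frac{a'}{\|a'\|}\Bigr\|\Bigr)^+,\qquad\tau(0)=0,$$

therefore vanishes on $G$, on $\mathbb R_+b'+E^\perp$, and outside $\operatorname{cone}\{a,b\}+E^\perp$. Put

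$$\chi(z)=\min\{1,2\tau(z)\},\qquad \eta(z)=(2\tau(z)-1)^+\frac{\|z\|}{\|a'\|},$$

$$T'z=(1-\chi(z))Rz+\chi(z)P_Gz+\eta(z)b'.$$

The mapping $T'$ is positively homogeneous and Lipschitz. It equals $R$ wherever $\tau=0$, and $T'a'=b'$. There are two cases.

* If $\eta(z)=0$, then $T'z$ lies on the segment from $P_{K'}(P_Gz)$ to $P_Gz$. This segment lies in $G$, so $\tau(T'z)=0$ and $RT'z=Rz$.
* If $\eta(z)>0$, then $T'z=P_{E^\perp}z+\eta(z)b'$. Hence $\tau(T'z)=0$ and $P_GT'z=P_{E^\perp}z=P_Gz$, so again $RT'z=Rz$.

Thus $(T')^m=R$ for all $m\ge2$, and $F(T')=K'$.

*Step 3. Conclusion.*

Let $T=I\oplus T'$ on $L\oplus L^\perp$. Then $T\in\mathcal A(H)$, $F(T)=K$, and $T^m=I\oplus R$ for $m\ge2$. With $y_0=\ell+a'$ and $\alpha_n=1/(n+2)$, induction gives

$$y_n=\ell+\frac{a'}{n+1}\longrightarrow\ell.$$

Since $-\ell\in K$ and $-P_Kx\notin K$, this limit is not $P_Kx$. This proves (ii). Its remark on finite dimensions follows from $(K^\circ-K^\circ)^\perp=L$.

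Finally, the unit vector $u$ of Lemma 2.5 lies in $K^\circ-K^\circ$ and satisfies $-P_Ku=-u\notin K$. It is not regular, which completes (i). ∎

The examples below show that the other two assumptions on $T$ in Theorem 3.1 cannot be dropped, even when $T$ is odd and $F(T)=\{0\}$. In the first two, put

$$c(v,b)=\operatorname{sgn}(v)\min\{|v|,|b|\}.$$

This function is odd, positively homogeneous and $1$-Lipschitz on $\mathbb R^2$.

**Example 3.4 (Homogeneity is needed).** Let $P$ be the projection of $\mathbb R$ onto $[-1,1]$, and define

$$T(v,b)=\bigl(-Pv-4c(v-Pv,b),\,0\bigr).$$

This mapping is odd and Lipschitz, and $T^m(v,b)=((-1)^mPv,0)$ for $m\ge2$. It is therefore total asymptotically nonexpansive, with $F(T)=\{0\}$.

Take $y_0=x=(2,1)$ and $\alpha_n=1/(n+2)$. Induction gives $y_n=(v_n,1/(n+1))$, where

$$(-1)^nv_n\ge1+\frac1{n+1},\qquad v_{n+1}=\frac{2+(-1)^{n+1}(n+5)}{n+2}.$$

Thus $\{y_n\}$ oscillates between $(1,0)$ and $(-1,0)$.

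**Example 3.5 (The limiting Lipschitz constant $1$ is sharp).** For $\varepsilon>0$, define

$$T(v,b)=\bigl(-v-\varepsilon c(v,b),\,0\bigr).$$

This mapping is odd and positively homogeneous, with $F(T)=\{0\}$. Since $T^m=(-1)^{m-1}T$, all its powers are $(1+\varepsilon)$-Lipschitz.

For $x=(1,1)$, we have $S_nx=(v_n,1)$ with $v_{n+1}=1-v_n-\varepsilon c(v_n,1)$. Induction gives

$$v_{2j}\ge1+j\varepsilon,\qquad v_{2j+1}\le-(j+1)\varepsilon.$$

The means diverge. In contrast with the linear theorem [11], power boundedness is insufficient, however close the bound is to $1$.

In Theorem 3.3 the iterates converge, but to the wrong point. Under (4), they can also fail to have any strong limit.

**Example 3.6 (Divergence under (4)).** Let $Z=L^2[1,2]$ and $(Bz)(s)=sz(s)$. In $Z\oplus\mathbb R$, put

$$K=\{(z,r):r\ge\|Bz\|\},\qquad e=(0,1),\qquad P=P_K.$$

Let $\Pi_\rho$ denote projection onto the closed ball of radius $\rho$ about $0$. On $(Z\oplus\mathbb R)\oplus\mathbb R$, define

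$$T(v,b)=\bigl(Pv+2\Pi_{|b|}(v-Pv),\,0\bigr).$$

Then $T$ is positively homogeneous and Lipschitz, and $T^m(v,b)=(Pv,0)$ for $m\ge2$.

Take $x=(e,1)$, $\alpha_n=1/(n+2)$ and $y_0=(v_0,1)$, where $Pv_0\ne0$ and $\operatorname{dist}(v_0,K)=1$. Write $(n+1)y_n=(v_n,1)$ and $v_n=q_n+d_n\nu_n$, with $q_n=Pv_n$, $d_n=\operatorname{dist}(v_n,K)$ and $\|\nu_n\|=1$. By induction,

$$v_{n+1}=q_n+2\nu_n+e,\qquad 1\le d_n\le3.$$

Since $\nu_n\perp q_n$ and $\|Bz\|\ge\|z\|$, we also have

$$\|q_{n+1}\|\ge\frac{\langle v_{n+1},q_n\rangle}{\|q_n\|}\ge\|q_n\|+\frac1{\sqrt2}.$$

Suppose that $v_n/n\to y$ strongly. Then $y$ is a nonzero boundary point $(z,\|Bz\|)$ of $K$. Hence $\nu_n$ converges to the unit normal $\nu$ at $y$, which is a multiple of $(B^2z/\|Bz\|,-1)$.

Averaging $v_{n+1}-v_n=e+(2-d_n)\nu_n$ gives $y-e\in\mathbb R\nu$. The nonzero vector $z$ is therefore a multiple of $B^2z$. This is impossible, because $B^2$ has no eigenvectors.

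## 4 Applications

We now record consequences of Theorem 3.1 for the means (3). The first characterizes the individual mappings for which the linear mean ergodic theorem retains its conclusion.

**Corollary 4.1.** *Let $X$ be uniformly convex and uniformly smooth, and let $T\in\mathcal A(X)$. The following are equivalent:*

(i) *$F(T)$ is a linear subspace;*

(ii) *there is a bounded linear operator $\Lambda$ such that $S_nx/(n+1)\to\Lambda x$ strongly for every $x$;*

(iii) *the means converge weakly for every $x$, and their limit is an odd function of $x$.*

*In this case $\Lambda=Q$. In a Hilbert space, it is the orthogonal projection onto $F(T)$.*

*Proof.* Theorem 3.1 and Lemma 2.3 show that (i) implies (ii) with $\Lambda=Q$. Clearly (ii) implies (iii).

Assume (iii), and let $0\ne q\in F(T)$. The means of $q$ equal $q$, so those of $-q$ converge weakly to $-q$. Put $p=Q(-q)$. By (8), $\|q\|\le\|p\|$. By (7),

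$$\|p\|^2=\langle-q,Jp\rangle\le\|q\|\,\|p\|.$$

Equality must hold, and strict convexity gives $p=-q$. The convex cone $F(T)$ is thus symmetric, so it is a subspace. ∎

**Corollary 4.2.** *If $T\in\mathcal A(X)$ is odd, its Wittmann means converge strongly to $Qx$ for every $x\in X$.*

*Proof.* The convex cone $F(T)$ is symmetric. Apply Corollary 4.1. ∎

**Corollary 4.3.** *Let $T\in\mathcal A(X)$. Then $\|S_nx\|=o(n)$ for every $x\in X$ if and only if $F(T)=\{0\}$.*

*Proof.* If $F(T)=\{0\}$, apply (8). Conversely, $S_nq=(n+1)q$ for every $q\in F(T)$. ∎

Finally, in a Hilbert space the mapping need only be defined on a cone.

**Corollary 4.4.** *Let $C\subset H$ be a closed convex cone, and let $T:C\to C$ be positively homogeneous and total asymptotically nonexpansive. Let $x,y_0\in C$, and let $\{\alpha_n\}$ be admissible. If $-P_{F(T)}x\in F(T)$, then the iteration (2) converges strongly to $P_{F(T)}x$.*

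*Proof.* We have $(TP_C)^m=T^mP_C$, so $TP_C\in\mathcal A(H)$ and $F(TP_C)=F(T)$. The iterates remain in $C$, where $TP_C=T$. Apply Theorem 3.1. ∎
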